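# Localizing a stably selected peak of a Gaussian field costs one extra degree of freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

After searching a noisy random field for an interesting local maximum, one would like to say where the corresponding peak of the signal lies. We show that a single critical value serves for every signal, every covariance and every selection rule fixed in advance. Suppose the signal and the Gaussian noise are twice continuously differentiable on a compact domain in $\mathbb R^d$. Call the selection *stable* if the selected peak moves continuously under all perturbations of the data by at most $c$ standard errors, and in that case report the set over which it moves. We prove that the probability of reporting a set that contains no true peak is at most $\mathbb P(\chi^2_{d+1}>c^2)$. The bound is non-asymptotic, also covers a lower limit for the height, and is sharp up to a factor of two.

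If the covariance is unknown and the rule is applied to the mean of $n\ge d+3$ independent replicates, the same statement holds with Hotelling's law. For known covariance and finitely many true peaks, we also obtain p-values that are valid conditional on any open selection event. The proofs rest on a version of Gromov's waist theorem for maps defined on only part of the space.

## 1 Introduction

The findings of an imaging study are often a short list of local maxima, or *peaks*, of a smooth random field. Each raises two questions: does the signal have a peak nearby, and if so, where? Both are complicated by the search that produced the list.

Green and Taylor (2025) treat these questions together. They select peaks by thresholding, expand the Kac–Rice formula near a true peak, and derive Wald ellipsoids for location and truncated Gaussian intervals for height. Their guarantees are asymptotic. They require a standardized field with known covariance, and a signal whose peaks are well conditioned, well separated and increasingly curved. They close by asking about unknown covariance, stricter error rates, and selection methods other than thresholding.

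We ask what can be guaranteed when nothing is known about the shape of the signal and the selection rule is arbitrary. For one sharply curved peak and no selection, the classical calibration is $\chi^2_d$. Our main result is that $\chi^2_{d+1}$ suffices in general, provided a region is reported only when the selection is stable at that same critical value. Stability is a property of the observed data, and it takes the place of all shape assumptions on the signal.

### 1.1 Summary of contributions

Throughout, the noise is Gaussian, signal and noise are $C^2$, and the selection rule is fixed in advance.

- *Finite-sample coverage.* The probability of reporting a region with no true peak is at most the $\chi^2_{d+1}$ tail. The size of the search domain does not enter, and a lower limit for the height is covered at no further cost.
- *Unknown covariance.* For rules applied to the mean of $n\ge d+3$ replicates, Hotelling's law with $d+1$ degrees of freedom gives the same guarantee.
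- *Sharpness.* The number $d+1$ cannot be lowered, and the error bound cannot be improved by more than a factor of two.
- *Several peaks.* If an entire list of peaks is stably selected, its false coverage rate is controlled without adjustment. For known covariance, familywise control needs a correction only for the length of the list.
- *Conditional coverage.* For known covariance and finitely many true peaks, a truncated $\chi_{d+1}$ p-value is valid given any open selection event.

The price of this generality is that the method may abstain. We bound the probability of reporting *and* being wrong. The error cannot be bounded given that a report is made, because every report is wrong when the signal has no peaks.

### 1.2 Previous work

Random field theory calibrates tests at peaks under a null hypothesis of no signal (Taylor, Loftus and Tibshirani, 2016; Cheng and Schwartzman, 2017). Davenport, Nichols and Schwartzman (2022) give asymptotic regions for peak location without selection. Green and Taylor (2025) is the closest work on localization after selection.

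The closest precedent for the form of our result is rank verification. Among finitely many Gaussian populations, the apparent winner may be declared best if it beats every rival in an unadjusted two-sided test (Gutmann and Maymin, 1987; Hung and Fithian, 2019). Sood (2025) proved this for arbitrary covariance. It can be viewed as the zero-dimensional analogue of our theorem, with calibration $\chi^2_1$. Those arguments condition on the winner. In our problem that would mean conditioning on the estimated location, whose error is the quantity of interest.

Other approaches to general selection pay a different price. Simultaneous inference pays for the search region (Bontemps, Bachoc and Neuvial, 2025). Locally simultaneous inference (Zrnic and Fithian, 2024) also examines what would be selected on nearby data, but builds its neighborhoods from a confidence region for the entire mean. Banerjee (2026) bounds the loss of coverage by an information leakage term. Releasing an answer only when the data are far from instability recalls the propose-test-release scheme of Dwork and Lei (2009). Our conditional p-value is related to the truncated $\chi$ pivot of Loftus and Taylor (2015), and to the approximate p-values of Terada and Shimodaira (2017), which depend on distances to a hypothesis and to a selection boundary.

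Our proof uses the convex partition method of Gromov (2003), as developed by Memarian (2011), Klartag (2017) and Akopyan and Karasev (2018). Gromov's theorem finds a large fiber of a map that is continuous everywhere, and Akopyan and Karasev (2017) allow a small set of discontinuities. We need the large set to lie in a prescribed place: among the discontinuities, or in a fiber over a true peak. The new step is a fixed-point argument that forces this. The result is also a quantitative relative of Alexandrov's theorem that a sphere cannot be mapped to a lower-dimensional polyhedron with every fiber inside an open hemisphere (see Akopyan, Karasev and Volovikov, 2012).

### 1.3 Outline

Section 2 describes the method. Section 3 states the geometric decomposition behind it. Sections 4 and 5 give the marginal and conditional guarantees, and Section 6 lists open questions. Proofs are in Appendices A–C, and the standard facts they use are stated in Appendix D.

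## 2 Peak localization by stable selection

### 2.1 Signal-plus-noise model

Let $\mathcal T\subset\mathbb R^d$, $d\ge1$, be the closure of a bounded open set, and let $\mathbb B$ be the separable Banach space $C^2(\mathcal T)$. A *peak* of $y\in\mathbb B$ is an interior point $t$ with $\nabla y_t=0$ and $\nabla^2y_t\prec0$. The signal is any $\mu\in\mathbb B$, and its peaks form the set $T^*$ of *true peaks*. The noise $\epsilon$ is any centered Gaussian random element of $\mathbb B$, with covariance kernel $K$.

We consider two settings. In each we define an observed field $Y$, a compact convex set $\mathcal N_c$ of perturbed fields, and tail functions $\bar F_k$.

**Known covariance.** We observe $Y=\mu+\epsilon$. With $\mathcal H$ the reproducing kernel Hilbert space of $K$, put
$$
\mathcal N_c=\{Y+f:\|f\|_{\mathcal H}\le c\},\qquad \bar F_k(c)=\mathbb P(\chi^2_k>c^2).
$$

**Unknown covariance.** We observe $n\ge d+3$ independent copies $Y^{(i)}$ of $\mu+\epsilon$, and $Y$ is their mean. Put
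$$
\mathcal N_c=\Big\{\sum_i w_iY^{(i)}:\ \sum_iw_i=1,\ \ n(n-1)\sum_i\big(w_i-\tfrac1n\big)^2\le c^2\Big\},
$$
$$
\bar F_k(c)=\mathbb P\big((n-1)\chi^2_k/\chi^2_{n-k}>c^2\big),
$$
with independent chi-squared variables. These are the Euclidean likelihood region (Owen, 2001) and the tail of Hotelling's law.

In both settings, a linear statistic ranges over its observed value plus or minus $c$ standard errors as the field ranges over $\mathcal N_c$. The standard error, written $\mathrm{se}$, is the true one in the first setting and the usual estimate in the second.

### 2.2 Selection rules and stability

A *rule* is a continuous map $\tau:\mathcal D\to\mathcal T$, defined on an open set $\mathcal D\subseteq\mathbb B$, such that $\tau(y)$ is a peak of $y$. It is fixed before the data are seen.

Any procedure for picking a peak defines a rule: take $\mathcal D$ to be the largest open set on which the procedure returns a peak and is continuous. It might pick the highest peak, the third highest, the most curved, or the peak nearest a landmark among those that pass a test. The complement of $\mathcal D$ contains the fields at which the procedure returns nothing or jumps between peaks.

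The selection is *$c$-stable* if $\mathcal N_c\subset\mathcal D$. In that case we write $\hat t=\tau(Y)$ and
$$
C_c=\tau(\mathcal N_c),\qquad m_c^-=\min_{y\in\mathcal N_c}y_{\tau(y)},\qquad m_c^+=\max_{y\in\mathcal N_c}y_{\tau(y)}.
$$
The set $C_c$ is connected and lies in the score region
$$
G_c=\{t:\nabla y_t=0\text{ for some }y\in\mathcal N_c\}.
$$
Where the true or estimated covariance $\Lambda_t$ of $\nabla Y_t$ is invertible, membership in $G_c$ means $\nabla Y_t'\Lambda_t^{-1}\nabla Y_t\le c^2$. One may therefore report the component of $G_c$ containing $\hat t$ instead of computing $C_c$.

### 2.3 The method and its guarantee

> **Algorithm 1.** Given a rule $\tau$ and a level $\alpha\in(0,1)$:
> 1. Choose $c$ with $\bar F_{d+1}(c)=\alpha$.
> 2. If the selection is not $c$-stable, abstain.
> 3. Otherwise assert that $C_c$ contains a true peak of height at least $m_c^-$.

**Result 1** (Theorem 3 and Proposition 1, informal). *In both settings, for every signal, covariance and rule, Algorithm 1 makes a false assertion with probability at most $\alpha$. This fails if $d+1$ is replaced by $d$.*

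Further reasons to abstain, such as a height threshold or the analyst's judgment, can only lower this probability. For the highest peak in a window, Corollary 1 gives a check of stability using pointwise $z$- or $t$-tests.

## 3 Decomposition of the noise via convex partitions

The only feature of peaks that we use is convexity: if several fields have a peak at $t$, so does any convex combination of them. Hence, when $t$ is not a true peak, the fields on which a rule returns $t$ cannot have $\mu$ in their convex hull. This section draws the geometric consequence.

Let $\mathcal D'\subseteq\mathcal D$ be open subsets of a sphere or of $\mathbb B$, and let $\tau:\mathcal D\to\mathbb R^d$ be any bounded continuous map. We say that $(\tau,\mathcal D,\mathcal D')$ *avoids* a point $o$ if no set $\mathcal D'\cap\tau^{-1}(t)$ has $o$ in its convex hull. Define
$$
\mathcal Z_t=\mathcal D^c\cup\big(\tau^{-1}(t)\setminus\mathcal D'\big).
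$$
This set is closed and disjoint from $\mathcal D'$.

Let $z,v\in\mathbb R^N$ be orthonormal, $\ell\in[0,\pi/2]$ and $1\le k\le N-1$. The *$k$-spoke* with *hub* $z$, direction $v$ and length $\ell$ is the law of $\cos(R)z+\sin(R)v$ on $S^{N-1}$, where $R$ has density proportional to
$$
\sin^{k-1}(r)\cos^{N-k-1}(r),\qquad 0\le r\le \ell .
$$
For $\ell=0$ it is the point mass at $z$. For $\ell=\pi/2$, $\tan^2R$ has the law of $\chi^2_k/\chi^2_{N-k}$.

**Theorem 1.** *Let $n\ge d+3$, and let $(\tau,\mathcal D,\mathcal D')$ be a triple on $S^{n-1}$ that avoids the origin. For some $t\in\mathbb R^d$, the uniform distribution on $S^{n-1}$ is a mixture of $(d+1)$-spokes with hubs in $\mathcal Z_t$.*

In particular, neighborhoods of the complement of $\mathcal D'$ are at least as large as those of a great subsphere of codimension $d+1$. Letting $n\to\infty$ gives the Gaussian version.

**Theorem 2.** *Let $(\tau,\mathcal D,\mathcal D')$ be a triple on $\mathbb B$ that avoids $\mu$. There are a point $t\in\mathbb R^d$ and random elements $W,f,\ell,R$ such that*
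$$
\mu+\epsilon\overset{d}{=}W+Rf,\qquad W\in\mathcal Z_t,\qquad \|f\|_{\mathcal H}\le1,\qquad \ell\in[0,\infty],
$$
*and, given $(W,f,\ell)$, the variable $R$ has the $\chi_{d+1}$ law truncated to $[0,\ell]$.*

**Remark 1.** In the proof, $d$ dimensions are spent forcing every hub into $\mathcal D^c$ or into a single fiber of $\tau$. The part of that fiber inside $\mathcal D'$ lies on one side of a hyperplane, and one more dimension keeps the hubs on that hyperplane. The fiber and the hyperplane depend on each other, so both are found by a fixed-point argument.

## 4 Coverage after stable selection

### 4.1 One selected peak

For a region $C$ and an interval $I$, let $\mathrm{Err}(C,I)$ be the event that the selection is $c$-stable and no $t^*\in T^*$ satisfies both $t^*\in C$ and $\mu_{t^*}\in I$.

**Theorem 3.** *Under the model of Section 2.1, the following hold for every signal, covariance and rule, and all $c,c_0>0$.*

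*(a) In both settings,*
$$
\mathbb P\big(\mathrm{Err}(C_c,[m_c^-,\infty))\big)\le\bar F_{d+1}(c).
$$
*For known covariance the bound improves to $\bar F_{d+1}(c)\,\mathbb P(Y\in\mathcal D)$.*

*(b) For known covariance,*
$$
\mathbb P\big(\mathrm{Err}(C_c\cap G_{c_0},[m_c^-,\infty))\big)\le\bar F_{d+1}(c)+\bar F_d(c_0).
$$

*(c) In both settings, with $n\ge d+4$ if the covariance is unknown,*
$$
\mathbb P\big(\mathrm{Err}(C_c,[m_c^-,m_c^+])\big)\le\bar F_{d+2}(c).
$$

Part (b) lets one spend a small part of the level on stability and keep the classical $d$ degrees of freedom for the size of the region.

Fix a compact window $Q\subseteq\mathcal T$. The *highest-peak rule* returns the maximizer over $Q$ when it is unique, interior to $Q$, and a peak. Below, standard errors are computed as if all locations were fixed in advance.

**Corollary 1.** *In either setting, let $\bar F_{d+1}(c)=\alpha$ and let $\hat t$ maximize $Y$ over $Q$. With probability at least $1-\alpha$, the following holds for every open convex set $U$ with $\hat t\in U\subset Q$. If*

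1. *$-x'\nabla^2Y_tx>c\cdot\mathrm{se}(x'\nabla^2Y_tx)$ for all $t\in U$ and $x\ne0$, and*
2. *$Y_{\hat t}-Y_s>c\cdot\mathrm{se}(Y_{\hat t}-Y_s)$ for all $s\in Q\setminus U$,*

*then $U\cap G_c$ contains a true peak of height at least $Y_{\hat t}-c\cdot\mathrm{se}(Y_{\hat t})$.*

For known covariance, $d=3$ and $\alpha=0.05$, the cutoff is $c\approx3.08$, whatever the volume of $Q$.

### 4.2 The extra degree of freedom is necessary

**Proposition 1.** *In either setting, the supremum of the error probability in Theorem 3(a) is at least*
$$
\tfrac12\bar F_d(c)+\tfrac12\bar F_{d+1}(c).
$$
*This holds already for the highest-peak rule, $\mu\equiv0$, and smooth unit-variance noise on a ball.*

This quantity exceeds $\bar F_d(c)$ for every $c>0$. For any real $\nu<d+1$, it exceeds $\bar F_\nu(c)$ once $c$ is large.

### 4.3 Several selected peaks

A *list rule* consists of disjoint open sets $\mathcal D_1,\mathcal D_2,\dots$ and rules $\tau_{k,1},\dots,\tau_{k,k}$ on $\mathcal D_k$. An example is the list of all peaks above a threshold, in any prescribed order. Given radii $c_k$, we make the $k$ assertions of Algorithm 1, at radius $c_k$, if $\mathcal N_{c_k}\subset\mathcal D_k$. If this holds for no $k$, we make none.

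**Corollary 2.** *Consider any signal, covariance and list rule.*

*(a) In both settings, if $\bar F_{d+1}(c_k)=\alpha$ for all $k$, then the expected proportion of false assertions, counted as zero when none is made, is at most $\alpha$.*

*(b) For known covariance, if $\bar F_{d+1}(c_k)=\alpha/k$ for all $k$, then the probability of any false assertion is at most $\alpha$.*

Stability of a long list is a strong requirement. One can instead use one rule per window and check each separately. For known covariance, summing Theorem 3(a) then bounds the expected number of false assertions by $\alpha$ times the expected number of windows in which a peak is selected. This is a per-comparison criterion like that of Green and Taylor.

## 5 Inference conditional on selection

In this section the covariance is known. Let $S\subseteq\mathbb B$ be a fixed open set describing when inference is carried out, for instance $S=\{y:\max_Qy>u\}$.

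### 5.1 A truncated chi p-value

Write $\mathrm{dist}_{\mathcal H}(y,A)=\inf\{\|f\|_{\mathcal H}:y+f\in A\}$. For a closed set $Z\subseteq\mathbb B$, define
$$
p(y;Z)=\frac{\bar F_{d+1}(r)}{\bar F_{d+1}\big((r-b)_+\big)},\qquad r=\mathrm{dist}_{\mathcal H}(y,Z),\quad b=\mathrm{dist}_{\mathcal H}(y,S^c),
\tag{1}
$$
with $p=0$ if $r=\infty$. Replacing $r$ or $b$ by a lower bound only increases $p$. For a unit-variance field and the threshold event above, $b$ is at least the overshoot $\max_QY-u$.

For a candidate location $t$ and height $m$, put
$$
p_0=p(Y;\mathcal D^c),\qquad p_{t,m}=p\big(Y;\ \mathcal D^c\cup\{y\in\mathcal D:\tau(y)=t,\ y_t\le m\}\big).
$$

**Theorem 4.** *Suppose the covariance is known and $T^*$ is finite and non-empty. There is a true peak $t^\dagger$, depending only on $\mu$, $K$ and the rule, such that for every open $S$ with $\mathbb P(Y\in S)>0$ and every $\alpha\in(0,1)$,*
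$$
\mathbb P\big(p_{t^\dagger,\mu_{t^\dagger}}\le\alpha\ \big|\ Y\in S\big)\le\alpha .
$$
*If $T^*$ is empty, the same inequality holds for $p_0$.*

Thus $\{(t,m):p_{t,m}>\alpha\}$ is a conditional confidence set for the location and height of a true peak. It is the whole space when $p_0>\alpha$, which corresponds to abstaining.

**Remark 2.** The target $t^\dagger$ is not random, although the rule may select different true peaks on different samples. Consequently the confidence set can be intersected with one obtained from any selective test of $\nabla\mu_t=0$ (Fithian, Sun and Taylor, 2014), and the two error levels add.

### 5.2 Behavior under high curvature

The method is informative in the high-curvature regime of Green and Taylor. Write $\widehat H=-\nabla^2Y_{\hat t}$.

**Proposition 2.** *Let the covariance be known and fixed, with unit variance, and use the highest-peak rule on $Q$. Let $\mu=\lambda\mu^{(1)}$ with $\lambda\to\infty$, where $\mu^{(1)}\in\mathcal D$ has maximizer $t^*$ and $\Lambda_{t^*}$ is invertible. Let $S=\{y:\max_Qy>u\}$, allowing $u=-\infty$, and suppose*
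$$
\kappa:=1+(u-\mu_{t^*})_+=o(\lambda).
$$
*Conditionally on $Y\in S$, the following hold.*

*(a) If $c=o(\lambda)$, the selection is $c$-stable with probability tending to one, and*
$$
C_c\cap G_{c_0}\subseteq\big\{t:(t-\hat t)'\widehat H\Lambda_{\hat t}^{-1}\widehat H(t-\hat t)\le(1+o_P(1))\,c_0^2\big\}.
$$

*(b) We have $p_0\to0$ in probability. For fixed $\alpha$, the set $\{t:p_{t,m}>\alpha\text{ for some }m\}$ has diameter $O_P(\kappa/\lambda)$.*

Let $c\to\infty$ slowly and choose $c_0$ with $\bar F_d(c_0)=\alpha-\bar F_{d+1}(c)$. By (a), the marginal guarantee of Theorem 3(b) then comes with a region asymptotically no larger than the Wald ellipsoid.

The condition $\kappa=o(\lambda)$ is the one under which Green and Taylor obtain conditional coverage for location. Our conditional guarantee is exact, but the diameter bound in (b) exceeds their rate by the factor $\kappa$.

## 6 Summary and discussion

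Once a selection is stable, neither the size of the search nor the details of the rule affect the critical value. One degree of freedom beyond the classical $d$ is both sufficient and necessary.

Three questions remain open. First, the exact worst-case error lies between $\frac12(\bar F_d+\bar F_{d+1})$ and $\bar F_{d+1}$, and we have not determined it. Second, we do not know whether a per-comparison bound with the same constant holds for all peaks that individually survive perturbation, with no rule to label them. Third, our result for unknown covariance concerns peaks of the mean. Peaks of the standardized effect size need a different argument, because the $t$-statistic field is not linear in the data.

## References

- Akopyan, A. and Karasev, R. (2017). Waist of balls in hyperbolic and spherical spaces. arXiv:1702.07513.
- Akopyan, A. and Karasev, R. (2018). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.
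- Akopyan, A., Karasev, R. and Volovikov, A. (2012). Borsuk–Ulam type theorems for metric spaces. arXiv:1209.1249.
- Banerjee, S. (2026). A leakage bound for confidence sets after black-box selection. arXiv:2604.26706.
- Bogachev, V. (1998). *Gaussian Measures*. American Mathematical Society.
- Bontemps, D., Bachoc, F. and Neuvial, P. (2025). Inference post region selection. arXiv:2506.11564.
- Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.
- Borell, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.* 6.
- Cellina, A. (1969). Approximation of set valued functions and fixed point theorems. *Ann. Mat. Pura Appl.* 82.
- Cheng, D. and Schwartzman, A. (2017). Multiple testing of local maxima for detection of peaks in random fields. *Ann. Statist.* 45.
- Davenport, S., Nichols, T. and Schwartzman, A. (2022). Confidence regions for the location of peaks of a smooth random field. arXiv:2208.00251.
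- Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.
- Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.
- Green, A. and Taylor, J. (2025). Inference for location and height of peaks of a standardized field after selection. arXiv:2512.04059.
- Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13.
- Gutmann, S. and Maymin, Z. (1987). Is the selected population the best? *Ann. Statist.* 15.
- Hirsch, M. (1976). *Differential Topology*. Springer.
- Hung, K. and Fithian, W. (2019). Rank verification for exponential families. *Ann. Statist.* 47.
- Klartag, B. (2017). Convex geometry and waist inequalities. *Geom. Funct. Anal.* 27.
- Loftus, J. and Taylor, J. (2015). Selective inference in regression models with groups of variables. arXiv:1511.01478.
- Memarian, Y. (2011). On Gromov's waist of the sphere theorem. *J. Topol. Anal.* 3.
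- Owen, A. (2001). *Empirical Likelihood*. Chapman and Hall.
- Sood, A. (2025). Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv:2503.01065.
- Taylor, J., Loftus, J. and Tibshirani, R. J. (2016). Inference in adaptive regression via the Kac–Rice formula. *Ann. Statist.* 44.
- Terada, Y. and Shimodaira, H. (2017). Selective inference for the problem of regions via multiscale bootstrap. arXiv:1711.00949.
- Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. *Ann. Statist.* 52.

## A Proofs for Section 3

After rescaling, $\tau$ takes values in the closed unit ball $B_d$. Using the distance of the ambient space, define
$$
g(x,t)=\min\{1,\mathrm{dist}(x,\mathcal D^c)\}\,(\tau(x)-t)\quad\text{for }x\in\mathcal D,\ t\in B_d,
$$
and $g(x,t)=0$ for $x\notin\mathcal D$. Then $g$ is bounded and continuous, and
$$
\langle g(x,t),t\rangle\le0\ \text{ when }|t|=1,\qquad \mathcal Z_t=\{x\notin\mathcal D':g(x,t)=0\}.
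\tag{2}
$$

A spoke depends weakly continuously on $(z,v,\ell)$, which ranges over a compact set. Taking limits of mixing measures gives the following *closure principle*. If $\nu_i\to\nu$ and $\nu_i$ is a mixture of $k$-spokes with hubs in $Z_i$, then $\nu$ is a mixture of $k$-spokes whose hubs are limit points of sequences $z_i\in Z_i$.

Put $N=n-1\ge d+2$, and let $\sigma$ be the uniform distribution on $\mathbb S=S^{N-1}$. Fix a sequence $E_1,E_2,\dots$ that is dense among the subspaces of $\mathbb R^N$ of codimension $d+1$. Let $\mathbb S_j=\mathbb S\cap E_j^\perp$, a sphere of dimension $d$. Fix also a metric for weak convergence of probability measures on $\mathbb S$.

### A.1 A Borsuk–Ulam lemma with a parameter

A *tree of cuts* of depth $h$ assigns a vector $u_w\in\mathbb S_{|w|+1}$ to each word $w$ in the signs $\pm$ of length $|w|<h$. For $\omega\in\{\pm\}^h$, put
$$
u^\omega=(\omega_1u_\emptyset,\ \omega_2u_{\omega_1},\ \dots,\ \omega_hu_{\omega_1\cdots\omega_{h-1}}).
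$$

**Lemma 1.** *Let $J:\mathbb S_1\times\dots\times\mathbb S_h\times B_d\to\mathbb R^d$ be continuous, with $\langle J(v,t),t\rangle\le0$ whenever $|t|=1$. There are a tree of cuts $u$ and a point $t\in B_d$ such that $J(u^\omega,t)=0$ for all $\omega$.*

*Proof.* We add a parameter to the test-map argument of Klartag (2017, Sections 2–3). Trees of cuts form a closed manifold $\mathcal X$ of dimension $d(2^h-1)$. Regard $u$ as a labeling of the binary tree in which the children $w\pm$ carry the labels $\pm u_w$.

The automorphism group $\mathrm{Aut}$ of the tree has order $2^{2^h-1}$ and acts on $\mathcal X$ by moving labels. The action is free, since a nontrivial automorphism exchanges the two children of some node, and these have opposite labels. The map
$$
\Phi_J(u,t)=\big(J(u^\omega,t)\big)_\omega\in(\mathbb R^d)^{2^h}
$$
is equivariant when $\mathrm{Aut}$ permutes the leaves $\omega$. It is therefore a section of a vector bundle of rank $d2^h$ over $(\mathcal X\times B_d)/\mathrm{Aut}$, a compact manifold with boundary of the same dimension.

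Choose linear surjections $P_j:E_j^\perp\to\mathbb R^d$ of norm one, and let
$$
J_0(v,t)=-t+\frac1{2h}\sum_{j=1}^hP_jv_j .
$$
As a function of $\omega$, $\Phi_{J_0}(u,t)$ is a Haar expansion with coefficients $-t$ and $P_{|w|+1}u_w/(2h)$. It vanishes exactly when $t=0$ and each $u_w$ is one of the two unit vectors in $\ker P_{|w|+1}$. These zeros are nondegenerate. There are $2^{2^h-1}$ of them, so they form one orbit and give one zero on the quotient.

For $s<1$ and $|t|=1$, the inner product of $(1-s)J_0+sJ$ with $t$ is negative. If $\Phi_J$ had no zero, this homotopy would therefore have no zero on the boundary for any $s\in[0,1]$. That contradicts fact (F1) of Appendix D. ∎

### A.2 Cells become thin

For $v\in\mathbb S_1\times\dots\times\mathbb S_h$, define the *cell*
$$
\Delta_v=\{x\in\mathbb S:\langle x,v_j\rangle\ge0\text{ for all }j\}.
$$
The $2^h$ cells $\Delta_{u^\omega}$ of a tree partition $\mathbb S$ up to null sets. When $\sigma(\Delta_v)>0$, let $\sigma_v$ be $\sigma$ conditioned on $\Delta_v$.

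Let $\mathcal P$ consist of the weak limits of measures $\sigma_v$, of any depths, whose support spans a subspace of dimension at most $d+1$. This set is compact. The next lemma is a spherical form of Klartag (2017, Proposition 3.2).

**Lemma 2.** *For every $\eta>0$ there is a depth $h$ at which every $\sigma_v$ is within $\eta$ of $\mathcal P$.*

*Proof.* Otherwise there are cells of depths $h\to\infty$ whose measures converge to some $\nu\notin\mathcal P$. The support of $\nu$ contains linearly independent points $x_0,\dots,x_{d+1}$. Each $x_i$ is a limit of points $x_i^h$ that satisfy all the inequalities of the $h$th cell strictly.

Let $E$ be spanned by $\sum_ix_i$ and the orthogonal complement of the $x_i$. It has codimension $d+1$. The projections of the $x_i$ onto $E^\perp$ span $E^\perp$ and sum to zero, so they form a simplex with the origin in its interior.

This property is open. It therefore holds for some fixed $E_j$ in place of $E$, and then for the points $x_i^h$ when $h\ge j$ is large. Hence $E_j$ contains a convex combination of the $x_i^h$. That combination has positive inner product with the $j$th normal of the cell, although this normal is orthogonal to $E_j$. ∎

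### A.3 Hubs of thin cells

For $\nu\in\mathcal P$, let $\mathrm{Hub}(\nu)$ be the set of $z$ such that $\nu$ is a mixture of $d$-spokes with common hub $z$. By the closure principle, the relation $z\in\mathrm{Hub}(\nu)$ is closed. The concavity used next is standard in Gromov's method (Memarian, 2011, Section 4).

**Lemma 3.** *For $\nu\in\mathcal P$, the set $\mathrm{Hub}(\nu)$ is non-empty. Every convex combination of its points is nonzero and, once normalized, belongs to $\mathrm{Hub}(\nu)$.*

*Proof.* **Density.** Let $\tilde\nu$ be the image of $\nu(d\theta)\,\rho^{N-1}d\rho$ under $(\theta,\rho)\mapsto\rho\theta$. Up to a constant, $e^{-|x|^2/2}\tilde\nu$ is a weak limit of standard Gaussians conditioned on convex cones.

By (F2), its support is a convex cone $\Gamma$, and it has a log-concave density on the span $\mathcal L$ of $\Gamma$. Write $j=\dim\mathcal L$, so that $j\le d+1<N$. Write the density as $\varphi(x)e^{-|x|^2/2}$, where $\varphi$ is positive and continuous on the relative interior $\Gamma^\circ$ and zero elsewhere.

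The function $\varphi$ is a density of $\tilde\nu$, so it is homogeneous of degree $N-j$. It is log-concave because
$$
\varphi(x)=\lim_{s\downarrow0}s^{j-N}\varphi(sx)e^{-|sx|^2/2}.
$$
Thus $\psi=\varphi^{1/(N-j)}$ is positive, homogeneous of degree one and quasi-concave on $\Gamma^\circ$. These properties imply that $\psi$ is superadditive and concave. We extend $\psi$ to $\Gamma$ by upper semicontinuity, which preserves homogeneity and concavity.

**A criterion for hubs.** For a unit vector $z$ and $0<\lambda<1$, put $A_{z,\lambda}x=\lambda x+(1-\lambda)\langle x,z\rangle z$. We claim that $z\in\mathrm{Hub}(\nu)$ if and only if $z\in\Gamma$ and
$$
\langle x,z\rangle>0,\qquad\varphi(A_{z,\lambda}x)\ge\lambda^{d+1-j}\varphi(x)\qquad\text{for all }x\in\Gamma^\circ,\ 0<\lambda<1.
\tag{3}
$$

Suppose $z$ is a hub. Then $z\in\Gamma$ and $\langle\cdot,z\rangle\ge0$ on $\Gamma$, so this inner product is positive on $\Gamma^\circ$. The homogeneous extension of a $d$-spoke of length $\ell>0$ is proportional to
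$$
x_1^{N-d-1}x_2^{d-1}\,dx_1\,dx_2\quad\text{on}\quad\{x_1z+x_2v:x_1>0,\ 0\le x_2\le x_1\tan\ell\}.
\tag{4}
$$
The map $A_{z,\lambda}$ multiplies $x_2$ by $\lambda$, and it fixes the ray that carries a spoke of length zero. Hence $\tilde\nu(A_{z,\lambda}M)\ge\lambda^d\tilde\nu(M)$ for Borel sets $M$. On $\mathcal L$ this map has determinant $\lambda^{j-1}$, and it sends $\Gamma^\circ$ into itself. Shrinking $M$ to a point gives (3).

Conversely, suppose $z\in\Gamma$ satisfies (3). If $j=1$, then $\nu$ is the point mass at $z$. Otherwise write $\theta\sim\nu$ as $(z+sv)/\sqrt{1+s^2}$, with $s\ge0$ and $v$ a unit vector in $\mathcal L\cap z^\perp$. Given $v$, the density of $s$ is proportional to
$$
\big[s^{j-1-d}\varphi(z+sv)\big]\cdot s^{d-1}(1+s^2)^{-N/2}.
$$
By (3) the bracket is non-increasing in $s$, so it is a mixture of indicators of intervals starting at zero. Under $s=\tan r$, the second factor becomes the density defining a $d$-spoke. This proves the claim.

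**Existence.** Let $z$ maximize $\psi$ over $\Gamma\cap\mathbb S$. Then $z/\psi(z)$ is the point of the closed convex set $\{\psi\ge1\}$ nearest the origin. It follows that $\psi(x)\le\psi(z)\langle x,z\rangle$ on $\Gamma^\circ$. Hence $\langle x,z\rangle>0$ and
$$
\psi(A_{z,\lambda}x)\ge\lambda\psi(x)+(1-\lambda)\langle x,z\rangle\psi(z)\ge\psi(x).
$$
Since $j\le d+1$, this gives (3).

**Convexity.** A convex combination of hubs is nonzero by the first part of (3). Let $z=\sum_i\beta_iz_i$ be a unit vector, with $\beta_i\ge0$ and hubs $z_i$. Then $z\in\Gamma$ and $\sum_i\beta_i\ge1$.

Fix $x\in\Gamma^\circ$. Put $q_i=\langle x,z_i\rangle>0$, $q=\sum_i\beta_iq_i$ and $\pi_i=q\beta_i/q_i$. By Cauchy–Schwarz, $\Omega=\sum_i\pi_i\ge(\sum_i\beta_i)^2\ge1$. Moreover
$$
A_{z,\lambda}x=\sum_i\frac{\pi_i}{\Omega}A_{z_i,\lambda}x+(1-\lambda)\Big(1-\frac1\Omega\Big)qz .
$$
The last term lies in $\Gamma$, so $\psi(A_{z,\lambda}x)\ge\min_i\psi(A_{z_i,\lambda}x)$. Thus $z$ satisfies (3). ∎

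### A.4 Proof of Theorem 1

**Step 1: a continuous approximate hub.** We use the approximate selection device of Cellina (1969). For $\eta>0$, choose a finite $\eta$-net $(\nu_i)$ of $\mathcal P$ and points $z_i\in\mathrm{Hub}(\nu_i)$. For $\nu$ within $\eta$ of $\mathcal P$, let $\bar\zeta_\eta(\nu)$ be the average of the $z_i$ with weights proportional to $(3\eta-\mathrm{dist}(\nu,\nu_i))_+$. This is continuous in $\nu$.

Suppose $\eta\to0$ and $\nu^\eta\to\nu$, with $\nu^\eta$ within $\eta$ of $\mathcal P$. Since the hub relation is closed, all limit points of $\bar\zeta_\eta(\nu^\eta)$ lie in the convex hull of $\mathrm{Hub}(\nu)$. By Lemma 3 and compactness, $\bar\zeta_\eta$ never vanishes when $\eta$ is small. Set $\zeta_\eta=\bar\zeta_\eta/|\bar\zeta_\eta|$. By Lemma 3 again, all limit points of $\zeta_\eta(\nu^\eta)$ lie in $\mathrm{Hub}(\nu)$.

**Step 2: the fixed point.** Let $t\mapsto a_t$ be any continuous map from $B_d$ to $S^{n-1}$. Since $B_d$ is contractible, there is a continuous family of linear isometries $O_t:\mathbb R^N\to a_t^\perp$. For small $\eta$, take $h$ from Lemma 2 and define
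$$
J(v,t)=\sigma(\Delta_v)\,g\big(O_t\zeta_\eta(\sigma_v),t\big),
$$
with $J=0$ when $\sigma(\Delta_v)=0$. The indicator of $\Delta_v$ is continuous in $v$ as an element of $L^1(\sigma)$, and $g$ is bounded. So $J$ is continuous, and by (2) it satisfies the hypothesis of Lemma 1.

We obtain a point $t_\eta$ and a partition in which every cell of positive measure satisfies $g(O_{t_\eta}\zeta_\eta(\sigma_v),t_\eta)=0$. Let $\Pi_\eta$ put mass $\sigma(\Delta_v)$ on the pair $(\sigma_v,\zeta_\eta(\sigma_v))$ for each such cell. Along a subsequence, $t_\eta\to t$ and $\Pi_\eta\to\Pi$. Then $\sigma=\int\nu\,\Pi(d\nu,dz)$. By Step 1, every $(\nu,z)$ in the support of $\Pi$ satisfies
$$
\nu\in\mathcal P,\qquad z\in\mathrm{Hub}(\nu),\qquad g(O_tz,t)=0 .
$$
Mixtures of spokes with hubs in a given closed set form a compact convex set of measures. Therefore the uniform distribution on the unit sphere of $a_t^\perp$ is a mixture of $d$-spokes whose hubs satisfy
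$$
\langle a_t,z\rangle=0,\qquad g(z,t)=0.
\tag{5}
$$

**Step 3: restoring the direction $a_t$.** Let $X$ be standard Gaussian in $\mathbb R^n$. Its component along $a_t$, the length of its projection on $a_t^\perp$, and the direction of that projection are independent. Generate the direction from the mixture in Step 2, and condition on the spoke $(z,v,\ell)$.

If $\ell>0$, then by (4) we have $X=x_1z+x_2v+x_3a_t$, with density proportional to
$$
x_1^{n-d-2}x_2^{d-1}e^{-(x_1^2+x_2^2+x_3^2)/2}\quad\text{on}\quad x_1>0,\ 0\le x_2\le x_1\tan\ell .
$$
Write $(x_2,x_3)=s(\cos\beta,\sin\beta)$. Given $\beta$, the pair $(x_1,s)$ has density proportional to $x_1^{n-d-2}s^de^{-(x_1^2+s^2)/2}$ on the sector $0\le s\le x_1\tan\ell/\cos\beta$. So $X/|X|$ follows a $(d+1)$-spoke with hub $z$. The case $\ell=0$ follows by the closure principle. Hence the uniform distribution on $S^{n-1}$ is a mixture of $(d+1)$-spokes whose hubs satisfy (5).

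**Step 4: choosing $a$.** Let $M\subset\mathcal D'$ be compact. For each $t\in B_d$, the convex hull of the compact set $M\cap\tau^{-1}(t)$ misses the origin. So some vector has positive inner product with every point of this set. By compactness, the same vector works for all nearby $t$.

A smooth partition of unity now gives a smooth map $\tilde a:B_d\to\mathbb R^n$ and a number $\delta>0$ with $\langle\tilde a_{\tau(x)},x\rangle\ge\delta$ on $M$. Since $d<n$, the image of $\tilde a$ is Lebesgue null. Choose $e$ outside it with $|e|<\delta$, and set $a_t=(\tilde a_t-e)/|\tilde a_t-e|$. Then $\langle a_{\tau(x)},x\rangle>0$ on $M$.

For this choice of $a$, no point of $M$ satisfies (5). Indeed, for $z\in M$ the equation $g(z,t)=0$ forces $\tau(z)=t$, and then $\langle a_t,z\rangle>0$.

Apply this to compact sets $M_i$ whose interiors increase to $\mathcal D'$, and pass to a subsequence along which the resulting points $t_i$ converge to some $t$. By the closure principle, the uniform distribution is a mixture of $(d+1)$-spokes whose hubs lie outside $\mathcal D'$ and satisfy $g(z,t)=0$. By (2), they lie in $\mathcal Z_t$. ∎

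### A.5 Proof of Theorem 2

Let $(e_i)$ be an orthonormal basis of $\mathcal H$, padded with zeros if $\mathcal H$ has finite dimension. Define $L_nx=\sum_{i\le n}x_ie_i$ for $x\in\mathbb R^n$. If $\theta_n$ is uniform on $S^{n-1}$, then $\sqrt nL_n\theta_n$ converges in law to $\epsilon$, by (F3) and the law of large numbers.

Pull the triple back to $S^{n-1}$ by the affine map $x\mapsto\mu+\sqrt nL_nx$. The pulled-back triple avoids the origin. Theorem 1 gives $t_n\in B_d$ and a representation
$$
\mu+\sqrt nL_n\theta_n=\mu+\cos(R_n)(W_n-\mu)+\sqrt n\sin(R_n)f_n,
\tag{6}
$$
with $W_n\in\mathcal Z_{t_n}$ and $\|f_n\|_{\mathcal H}\le1$.

We may write $R_n=\xi_n(UV_n)$. Here $\xi_n$ is the quantile function of the angle in a full-length $(d+1)$-spoke, $V_n\in[0,1]$ encodes the length, and $U$ is uniform on $[0,1]$ and independent of $(W_n,f_n,V_n)$. The functions $\sqrt n\sin\xi_n$ converge locally uniformly on $[0,1)$ to the $\chi_{d+1}$ quantile function $\xi$. In particular $R_n\to0$, and $\sqrt n\sin R_n$ is tight.

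The unit ball of $\mathcal H$ is compact in $\mathbb B$, so (6) shows that $W_n$ is tight. Along a subsequence, $t_n\to t$ and $(W_n,f_n,V_n,U)$ converges in law to $(W,f,V,U)$, with $U$ independent of the rest. Passing to the limit in (6) gives $\mu+\epsilon\overset d=W+\xi(UV)f$.

By (2), the set $\{(y,s):y\in\mathcal Z_s\}$ is closed, so $W\in\mathcal Z_t$ almost surely. Take $R=\xi(UV)$ and $\ell=\xi(V)$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

**Reduction to finitely many peaks.** For $\eta>0$, define
$$
\mathcal D_\eta=\{y\in\mathcal D:\nabla^2y_{\tau(y)}\prec-\eta I,\ \mathrm{dist}(\tau(y),\partial\mathcal T)>\eta\},
$$
$$
T_\eta=\{t\in T^*:\nabla^2\mu_t\preceq-\eta I,\ \mathrm{dist}(t,\partial\mathcal T)\ge\eta\}.
$$
The set $T_\eta$ is compact and its points are isolated, so it is finite. If $\mu$ is a convex combination of fields in $\mathcal D_\eta\cap\tau^{-1}(t)$, then $t\in T_\eta$.

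The open sets $\mathcal D_\eta$ increase to $\mathcal D$ as $\eta\downarrow0$, and $\mathcal N_c$ is compact. So each error event is the increasing union of its intersections with $\{\mathcal N_c\subset\mathcal D_\eta\}$. It suffices to treat the rule restricted to $\mathcal D_\eta$. We may thus assume that there is a finite set $T_0\subseteq T^*$ such that
$$
\mu\in\operatorname{conv}\tau^{-1}(t)\quad\Longrightarrow\quad t\in T_0.
\tag{7}
$$

Define the open set
$$
\mathcal D'=\mathcal D\setminus\{y:\tau(y)\in T_0,\ y_{\tau(y)}\le\mu_{\tau(y)}\}.
\tag{8}
$$
The triple $(\tau,\mathcal D,\mathcal D')$ avoids $\mu$. For $t\notin T_0$ this follows from (7). For $t\in T_0$, every field in $\mathcal D'\cap\tau^{-1}(t)$ has $y_t>\mu_t$.

On the error event in (a) we have $\mathcal N_c\subset\mathcal D'$. Indeed, a field $y\in\mathcal N_c\setminus\mathcal D'$ would give a true peak $t=\tau(y)\in C_c$ with $\mu_t\ge y_t\ge m_c^-$.

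**Part (a), known covariance.** Take $t$ from Theorem 2 and let $r=\mathrm{dist}_{\mathcal H}(Y,\mathcal Z_t)$. On the error event, $Y\in\mathcal D$ and $r\ge c$. Use (1) with $S=\mathcal D$. Since $\mathcal D^c\subseteq\mathcal Z_t$, we have $b\ge r$, and so $p(Y;\mathcal Z_t)=\bar F_{d+1}(r)$. Lemma 4 in Appendix D gives
$$
\mathbb P(r\ge c)\le\bar F_{d+1}(c)\,\mathbb P(Y\in\mathcal D).
$$

**Part (b).** Suppose the error event in (b) occurs and $r<c$. Then $\mathcal N_c$ lies in $\mathcal D$ and meets $\mathcal Z_t$. So $t\in T_0\cap C_c$ and $\mu_t\ge m_c^-$, which forces $t\notin G_{c_0}$.

The point $t$ is not random. If it is a true peak, then $\nabla Y_t$ is a centered Gaussian vector in $\mathbb R^d$. The smallest $\mathcal H$-norm of a perturbation that cancels it has a chi law with at most $d$ degrees of freedom. Hence $\mathbb P(t\notin G_{c_0})\le\bar F_d(c_0)$, and a union bound proves (b).

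**Part (a), unknown covariance.** Write $Y^{(i)}=\mu+\epsilon^{(i)}$, and define $\mathcal Ex=n^{-1/2}\sum_ix_i\epsilon^{(i)}$ for $x\in\mathbb R^n$. Let $\gamma\in(0,\pi/2)$ satisfy $\tan^2\gamma=c^2/(n-1)$. For $\theta\in S^{n-1}$, consider the tangent disc
$$
D_\theta=\{x:\langle x,\theta\rangle=1,\ |x|\le1/\cos\gamma\}.
$$
The substitution $x=\sqrt n\,w$ shows that $\mathcal N_c=\mu+\mathcal E(D_{\theta_0})$, where $\theta_0=n^{-1/2}(1,\dots,1)$.

For every orthogonal matrix $O$, the map $\mathcal E\circ O$ has the law of $\mathcal E$. We may therefore replace $\theta_0$ by a uniform point independent of $\mathcal E$. Condition on $\mathcal E$. By inner regularity, it suffices to bound the uniform measure of any non-empty compact subset $M$ of the open set
$$
\{\theta:\mu+\mathcal E(D_\theta)\subset\mathcal D'\}.
$$

Define continuous maps on the sphere by
$$
\rho(x)=\max\Big\{\cos\gamma,\ \max_{\theta\in M}\langle x,\theta\rangle\Big\},\qquad \Phi(x)=\mu+\mathcal E\big(x/\rho(x)\big).
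$$
If the origin is a convex combination of points $x_i$, it is also a convex combination of the points $x_i/\rho(x_i)$. Then $\mu$ is a convex combination of the $\Phi(x_i)$. So the pullback of $(\tau,\mathcal D,\mathcal D')$ by $\Phi$ avoids the origin. By Theorem 1, the uniform distribution is a mixture of $(d+1)$-spokes whose hubs satisfy $\Phi(z)\notin\mathcal D'$.

If $x$ is within angle $\gamma$ of $M$, and $\theta$ is a nearest point of $M$, then $x/\rho(x)\in D_\theta$ and so $\Phi(x)\in\mathcal D'$. Hence every hub is at angle greater than $\gamma$ from $M$. Each spoke therefore gives $M$ probability at most
$$
\mathbb P(R>\gamma)\le\mathbb P\big(\chi^2_{d+1}/\chi^2_{n-d-1}>\tan^2\gamma\big)=\bar F_{d+1}(c).
$$

**Part (c).** Replace $\tau$ by the bounded map $y\mapsto(\tau(y),\arctan y_{\tau(y)})\in\mathbb R^{d+1}$, and replace the inequality in (8) by equality. If $\mu$ is in the convex hull of a fiber of this map, then the common location lies in $T_0$ and the common height is the value of $\mu$ there. Such fibers have been removed, so the new triple avoids $\mu$. The error event in (c) implies $\mathcal N_c\subset\mathcal D'$. Both proofs of (a) now apply with $d+1$ in place of $d$. ∎

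### B.2 Proof of Corollary 1

A unique, interior, nondegenerate maximizer persists and moves continuously under small $C^2$ perturbations. So the highest-peak rule is a rule in the sense of Section 2.2.

Suppose conditions 1 and 2 hold for some $U$. Then every $y\in\mathcal N_c$ has negative definite Hessian on $U$, and satisfies $y_s<y_{\hat t}$ on $Q\setminus U$. Its maximizer over $Q$ is therefore unique, lies in $U$, and is a peak. So the selection is $c$-stable and $C_c\subseteq U\cap G_c$. Also $\max_Qy\ge y_{\hat t}$, which gives $m_c^-\ge Y_{\hat t}-c\cdot\mathrm{se}(Y_{\hat t})$. Apply Theorem 3(a). ∎

### B.3 Proof of Proposition 1

Let $s:\mathbb R^d\to S^d\setminus\{e\}$ be inverse stereographic projection. Take $\mu=0$ and $\epsilon_t=\langle X,s(t)\rangle$ with $X\sim N(0,I_{d+1})$. Let $\mathcal T=Q$ be a ball centered at the origin. There are no true peaks, so every stable selection is an error.

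The field $\langle x,s(\cdot)\rangle$ lies in $\mathcal D$ whenever $x\ne0$ and $x/|x|\in s(\operatorname{int}Q)$. As the ball grows, these open cones increase to the complement of the ray $\{\lambda e:\lambda\ge0\}$. Identify $\mathcal N_c$ with a compact subset of $\mathbb R^{d+1}$. The supremum of the error probability is then at least the probability that $\mathcal N_c$ misses this ray.

For known covariance, $\mathcal N_c$ is the ball of radius $c$ about $X$. Take $e$ as the last coordinate vector. The squared distance from $X$ to the ray is
$$
X_1^2+\dots+X_d^2+\min(X_{d+1},0)^2,
$$
which is an equal mixture of $\chi^2_d$ and $\chi^2_{d+1}$.

For unknown covariance, condition on $\mathcal E$ as in Section B.1. Almost surely it maps onto $\mathbb R^{d+1}$. In suitable orthonormal coordinates, the preimage of the ray is the cone $\{x_1=\dots=x_d=0,\ x_{d+1}\ge0\}$. The disc $D_\theta$ misses this cone exactly when
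$$
\theta_1^2+\dots+\theta_d^2+\min(\theta_{d+1},0)^2>\sin^2\gamma .
$$
Conditioning on the sign of $\theta_{d+1}$ gives the probability $\frac12\bar F_d(c)+\frac12\bar F_{d+1}(c)$. ∎

### B.4 Proof of Corollary 2

For (a), draw $I_k$ uniformly from $\{1,\dots,k\}$ for each $k$, independently of the data. Given these indices, the map equal to $\tau_{k,I_k}$ on $\mathcal D_k$ is a rule on $\bigcup_k\mathcal D_k$. Since $\mathcal N_c$ is connected, this rule is stable exactly when $\mathcal N_c$ lies in a single $\mathcal D_k$. Its error probability, averaged over the indices, is the expected proportion of false assertions. Theorem 3(a) bounds it by $\alpha$.

For (b), the improved bound in Theorem 3(a) and a union bound give at most $\sum_kk\cdot(\alpha/k)\,\mathbb P(Y\in\mathcal D_k)\le\alpha$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 4

Since $T^*$ is finite, (7) holds with $T_0=T^*$ and no restriction of the rule. Apply Theorem 2 to the triple defined by (8). The resulting point $t$ does not depend on $S$ or $\alpha$.

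If $t\in T^*$, take $t^\dagger=t$. Then $\mathcal Z_t$ is exactly the set defining $p_{t^\dagger,\mu_{t^\dagger}}$. Otherwise $\mathcal Z_t=\mathcal D^c$, which defines $p_0$ and is contained in the set defining every $p_{t',m}$. In that case any true peak serves as $t^\dagger$. Lemma 4 completes the proof. ∎

### C.2 Proof of Proposition 2

Let $\Psi$ be the standard normal tail function. We have $\mathbb P(Y\in S)\ge\Psi(\kappa-1)=e^{-o(\lambda^2)}$. By the Gaussian tail bound in (F3), $Y/\lambda\to\mu^{(1)}$ in $\mathbb B$, in probability conditionally on $Y\in S$.

The set $\mathcal D$ is an open cone, the rule is scale invariant, and $\mathcal H$ embeds continuously in $\mathbb B$. So there are $\delta>0$ and a fixed ball about $t^*$ such that, with conditional probability tending to one:

- the selection is $\delta\lambda$-stable;
- $C_{\delta\lambda}$ lies in the ball;
- $-\nabla^2Y\succeq\delta\lambda I$ on the ball.

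For $c\le\delta\lambda$ and $t\in C_c$ we have $|\nabla Y_t|=O(c)$. On the event just described it follows that
$$
\sup_{t\in C_c}|t-\hat t|=O(c/\lambda).
\tag{9}
$$
If $c=o(\lambda)$, then uniformly on $C_c$ we have $\nabla Y_t=-(\widehat H+o_P(\lambda))(t-\hat t)$ and $\Lambda_t=\Lambda_{\hat t}+o_P(1)$. This proves (a).

For (b) we first bound $b$ from below; if $u=-\infty$, then $b=\infty$ and this step is not needed. Fix $0<\eta\le1$ and let
$$
S'=\{y\in S\cap\mathcal D:K(t^*,\tau(y))\ge\tfrac12\},\qquad f=(2\eta/\kappa)K(t^*,\cdot).
$$
Then $\mathbb P(Y\in S')=(1-o(1))\mathbb P(Y\in S)$, which eventually exceeds $\Psi(\kappa)$. Every field in $S'+f$ has maximum above $u+\eta/\kappa$, and $\|f\|_{\mathcal H}=2\eta/\kappa$. The normal hazard at $x$ is at most $1+x_+$. So the shift inequality in (F3) gives
$$
\mathbb P(b\ge\eta/\kappa\mid Y\in S)\ge e^{-8\eta}-o(1).
$$

The $\chi_{d+1}$ hazard at $x$ is at least $x-d/x$. Hence, when $b\ge\eta/\kappa$, the ratio (1) is at most $\exp(-\eta r/(2\kappa))$ for all $r$ above a constant depending on $d$.

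For $p_0$ we have $r\ge\delta\lambda$, so this bound tends to zero. If $p_{t,m}>\alpha$, the corresponding distance $r$ is $O(\kappa/\eta)$, which is eventually less than $\delta\lambda$. Then $t\in C_c$ for some $c=O(\kappa/\eta)$, and (9) applies. Since $\eta$ is arbitrary, (b) follows. ∎

## D Technical results

### D.1 Standard facts

**(F1)** Consider a vector bundle over a compact manifold with boundary, with rank equal to the dimension. A smooth section with exactly one zero, which is interior and nondegenerate, cannot be deformed to a nowhere vanishing section through continuous sections with no zeros on the boundary. This is the homotopy invariance of the mod 2 intersection number (Hirsch, 1976, Chapter 5).

**(F2)** Weak limits of log-concave probability measures on $\mathbb R^N$ are log-concave. A log-concave probability measure has convex support, and a log-concave density on the affine hull of that support (Borell, 1974, 1975).

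**(F3)** Let $\epsilon$ be a centered Gaussian element of a separable Banach space $\mathbb B$, with reproducing kernel space $\mathcal H$ (Bogachev, 1998, Chapters 2–3). Then:

- The closed unit ball of $\mathcal H$ is compact in $\mathbb B$.
- For an orthonormal basis $(e_i)$ of $\mathcal H$ and independent standard normals $X_i$, the series $\sum_iX_ie_i$ converges almost surely in $\mathbb B$ and has the law of $\epsilon$.
- $\mathbb P(\|\epsilon\|_{\mathbb B}>x)\le Ce^{-x^2/C}$ for some constant $C$.
- By the Cameron–Martin formula and the Neyman–Pearson lemma, $\mathbb P(\epsilon\in A+f)\ge\Psi\big(\Psi^{-1}(\mathbb P(\epsilon\in A))+\|f\|_{\mathcal H}\big)$ for Borel $A$ and $f\in\mathcal H$.

### D.2 Validity of the truncated chi p-value

**Lemma 4.** *Suppose $Y\overset d=W+Rf$ as in Theorem 2, with $W$ almost surely in a closed set $Z$. For every open $S$ and $\alpha\in(0,1)$,*
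$$
\mathbb P\big(Y\in S,\ p(Y;Z)\le\alpha\big)\le\alpha\,\mathbb P(Y\in S).
$$

*Proof.* The distances in (1) are lower semicontinuous, because balls of $\mathcal H$ are compact in $\mathbb B$. So $p$ is measurable.

Let $\chi$ denote the $\chi_{d+1}$ law and $\bar F$ its tail function, equal to one on the negative axis. Since $\bar F$ is log-concave, $\bar F(r)/\bar F(r-b)$ is non-increasing in $r$.

Condition on $(W,f,\ell)$. If $\ell=0$, then $Y\in Z$ and $p=1$. Otherwise put
$$
I=\{s\in[0,\ell]:W+sf\in S\},\qquad A=\{s\in I:p(W+sf;Z)\le\alpha\}.
$$
We must show that $\chi(A)\le\alpha\chi(I)$, and may assume that $A$ is non-empty.

Take $s\in A$, and let $r$ and $b$ be the distances in (1) at $W+sf$. Since $W\in Z$, we have $r\le s$. Monotonicity then gives $\bar F(s)\le\alpha\bar F(s-b)$. By the definition of $b$, the set $I$ contains $(s-b,s)\cap[0,\infty)$. Therefore
$$
\chi(I)\ge\chi\big(A\cap[s,\infty)\big)+\bar F(s-b)-\bar F(s)\ge\chi\big(A\cap[s,\infty)\big)+(\alpha^{-1}-1)\bar F(s)\ge\alpha^{-1}\chi\big(A\cap[s,\infty)\big).
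$$
Let $s$ decrease to $\inf A$ within $A$, and then average over $(W,f,\ell)$. ∎
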